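# A Complete Refinement Rule for Index Reduction of Polynomial Differential-Algebraic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which index reductions can be certified in *differential-algebraic refinement logic* (dARL). A reduction is called correct if it keeps the evolving variables and the $C^1$ solutions of positive duration. The dARL calculus is shown to miss a correct reduction of the single equation $xy=0$. With one more axiom, it certifies every correct reduction between closed semialgebraic constraints, from all initial states at which the two constraints agree. This covers arbitrary polynomial differential-algebraic equations (DAEs), without rank or regularity assumptions. Relative to real arithmetic, the proofs have polynomial size. For $n$ evolving variables they take $n$ reduction steps in each direction, which is optimal for the rule used. For quantifier-free closed constraints, correctness is decidable in polynomial space.

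**Keywords:** differential dynamic logic · differential-algebraic equations · index reduction · completeness

## 1 Introduction

Models of circuits and constrained mechanisms couple differential equations with algebraic ones. Differential-algebraic programs (DAPs) [14, 8] make such models available for deductive verification in the style of differential dynamic logic (dL). Their solutions usually obey constraints that the model does not state. *Index reduction* makes these constraints explicit, and a proof about the reduced model is only useful if the reduction is correct.

Hellwig, Qian and Platzer [9] introduced dARL to certify reductions under a $C^1$ semantics. Their index reduction theorem shows that every run of one procedure, which repeatedly differentiates algebraic consequences of a DAE, can be replayed as a proof. This is completeness relative to that procedure. It does not say whether every correct reduction has a proof, how many steps a proof needs, or how hard correctness is to decide.

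**Contributions.** This paper addresses these three questions for reductions that keep the evolving variables. First, we show that the calculus of [9] is incomplete for correct reductions (Theorem 1). Second, we add one axiom and derive a rule that is complete for them whenever the constraints are topologically closed, as polynomial DAEs are (Theorem 3, the main result). The rule takes $n$ steps for $n$ evolving variables, however singular or underdetermined the system is. Third, we decide correctness for quantifier-free closed constraints in polynomial space (Theorem 4).

## 2 Differential-Algebraic Refinement Logic

This section recalls the part of dARL [9] that is needed and defines correct reductions.

### 2.1 Syntax.

Let $x=(x_1,\dots,x_n)$ be a tuple of variables with differential variables $x'$. A *constraint* is a first-order formula of real arithmetic with rational coefficients. A constraint $F$ gives the DAP $\{x:F\}$. The variables $x$ are *evolving*, and the free variables of $F$ outside $x\cup x'$ are *parameters*. Other programs are built with the discrete constructs of dL.

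Formulas may contain boxes $[\alpha]P$ and refinements $\alpha\le_x\beta$. Mutual refinement is written $\alpha=_x\beta$. The Jacobian of a term vector $e$ with respect to $x$ is $J_xe$.

### 2.2 Semantics.

For fixed parameter values, we identify a constraint with the semialgebraic subset of $\mathbb R^n\times\mathbb R^n$ that it defines. A *trace* of $\{x:F\}$ of duration $T>0$ is a $C^1$ curve $\gamma:[0,T]\to\mathbb R^n$ all of whose states $(\gamma(t),\dot\gamma(t))$ lie in $F$. It starts in a state $\omega$ if $(\gamma(0),\dot\gamma(0))=(\omega(x),\omega(x'))$. All other variables stay constant. Every state satisfying $F$ is also a trace of duration zero.

The formula $[\alpha]P$ holds in $\omega$ if $P$ holds at the end of every trace of $\alpha$ from $\omega$. The formula $\alpha\le_x\beta$ holds in $\omega$ if every trace of $\alpha$ from $\omega$ agrees on $x\cup x'$ with an equally long trace of $\beta$ from $\omega$.

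**Definition 1 (Correct reduction).** A *solution* of $F$ is a trace of $\{x:F\}$ of positive duration. The set of states on solutions is $\operatorname{Cons}(F)$. A constraint $G$ is

1. *closed* if it defines a closed set,
2. a *hidden constraint* of $F$ if $\operatorname{Cons}(F)\subseteq G$,
3. a *correct reduction* of $F$ if $F$ and $G$ have the same solutions,

in each case for all parameter values.

Thus a reduction is correct exactly when each of the two constraints is a hidden constraint of the other. Every formula built from $=$ and $\le$ by $\land$ and $\lor$ is closed.

## 3 Axioms and Rules

This section shows that the calculus of [9] misses a correct reduction, and then extends it.

**The Base Calculus.** By dARL we mean first-order and modal reasoning, real arithmetic, the dL axioms for discrete programs and differential terms, and the following axioms of [9]. Here $\preceq$ is $<$ or $\le$.

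$$
\begin{array}{ll}
[\le] & \alpha\le_x\beta\to([\beta]P\to[\alpha]P)\\
\le^t & \alpha\le_x\beta\land\beta\le_x\delta\to\alpha\le_x\delta\\
\mathrm{DW} & [\{x:F\}]F\\
\mathrm{DI} & e\preceq0\to[\{x:(e)'\le0\}]\,e\preceq0\\
\mathrm{DHC} & (e)'=0\to[\{x:e=0\}]\,(e)'=0\\
\mathrm{DC} & [\{x:F\}]R\to\{x:F\}\le_x\{x:R\}\\
\mathrm{DM} & \{x:F\}\le_x\{x:G\}\to\{x:F\land R\}\le_x\{x:G\land R\}\\
\mathrm{DR} & \forall z\forall z'\,(\{x,z:R\land F\}\le_x\{x:F\})\\
\mathrm{DP} & [\{x:\exists y'\exists yF\}]F\to[\{x,y:\exists y'\exists yG\}]G\to\\
&\qquad\{x:F\}\le_x\{x:G\}\to\{x,y:F\}\le_{x,y}\{x,y:G\}\\
\mathrm{AG} & [\{x:F\}](e=0\land\det J_{x'}e\ne0)\to\exists z\exists z'\,(\{x:F\}\le_x\{x,z:F\land z=g\})\\
\mathrm{DG} & [\{x:F\}]\det A\ne0\to\forall z\exists z'\,(\{x:F\}\le_x\{x,z:F\land Az'=Bz+c\})
\end{array}
$$

In $[\le]$, the programs change no free variable of $P$ outside $x\cup x'$. The variables $z,z'$ do not occur in $\{x:F\},g,A,B,c$. In DI and DHC, $x'$ does not occur in $e$, and we read $(e)'$ as $J_xe\cdot x'$. That is, parameters have differential zero, as soundness requires. Weakening (dW) infers $\Gamma\vdash[\{x:F\}]P$ from $F\vdash P$ and is derived in [9].

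**Example 1.** Every solution of $xy=0$ satisfies $x'y'=0$. Otherwise $x$ and $y$ would both be strictly monotone on some interval, and $xy$ would have at most two zeros there. Hence $xy=0\land x'y'=0$ is a correct reduction of $xy=0$.

**Theorem 1 (Incompleteness).** *The following sequent is valid but not derivable in dARL:*
$$x=y=x'=y'=0\ \vdash\ \{x,y:xy=0\}\le_{x,y}\{x,y:xy=0\land x'y'=0\}.$$

*Proof.* See Appendix A.1.

**The Tangent Axiom.** The differential of any polynomial that vanishes on both axes is zero at the origin, whatever the velocity. The new axiom therefore uses difference quotients.

**Definition 2 (Tangent formula).** For a constraint $F(x,x')$ and fresh $\varepsilon,h,u,v$, let
$$\mathsf TF\equiv\forall\varepsilon{>}0\,\exists h\,\exists u\,\exists v\,\bigl(0<h^2<\varepsilon\land|u-x-hx'|^2<\varepsilon h^2\land|v-x'|^2<\varepsilon\land F(u,v)\bigr).$$

So $(a,b)\in\mathsf TF$ if and only if there are $(a_j,b_j)\in F$ and nonzero $h_j\to0$ with $(a_j-a)/h_j\to b$ and $b_j\to b$. The formula $F$ occurs only once in $\mathsf TF$, which keeps iterations small. For constraints $F$ and $P$, the *differential tangent* axiom is
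$$\mathrm{DT}\qquad P\to[\{x:F\}](P\lor\mathsf TF).$$
The disjunct $P$ accounts for traces of duration zero. We write dARL$^+$ for dARL with DT.

**Theorem 2 (Soundness).** *Axiom DT is sound.*

*Proof.* See Appendix A.2.

**Derived Rule.** Given constraints $F$ and $G$, define
$$H_0\equiv F,\qquad H_{k+1}\equiv\bigl((F\to G)\lor\mathsf TH_k\bigr)\land F.$$
As sets, $H_{k+1}=F\cap(G\cup\mathsf TH_k)$. Each step removes the states outside $G$ that fail the tangency test.

**Corollary 1 (Derived rule).** *For all constraints $F,G$ and all $k\ge0$, dARL$^+$ derives*
$$\mathrm{cIR}_k\quad\frac{\Gamma\vdash F\to G\qquad\quad H_k\vdash G}{\Gamma\vdash\{x:F\}\le_x\{x:G\}}.$$
*The derivation uses DT $k$ times. It is computable in time polynomial in $k$ and the length of the conclusion.*

*Proof.* See Appendix A.2.

**Example 2.** For $F\equiv xy=0$, a limit of difference quotients at any point of the two axes is parallel to an axis. So $\mathsf TF\to x'y'=0$ is valid, and $\mathrm{cIR}_1$ proves the sequent of Theorem 1.

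## 4 DAE Index Reduction

The index reduction theorem of [9] concerns systems $f_{i+1}=f_i\cup(r_i)'$, where $r_i$ is differential-free and $f_i=0$ implies $r_i=0$. It derives $\Gamma\vdash\{x:f_m=0\}=_x\{x:f_0=0\}$ when $\Gamma$ implies every $(r_i)'=0$. Under these hypotheses, $f_m=0$ is a correct reduction of $f_0=0$. This section treats all correct reductions between closed constraints, regardless of how they were found. We first see how many steps are unavoidable.

**Example 3.** Let $F\equiv x_1=0\land\bigwedge_{i<n}x_i'=x_{i+1}$. All its solutions are zero, so $G\equiv x_n'=0$ is a hidden constraint.

Put $E_k\equiv F\land x_1'=\dots=x_k'=0$. For $(a,b)\in E_{k+1}$, set $a^*=a+hb$ and $b^*=(a_2^*,\dots,a_n^*,b_n)$. Then $(a^*,b^*)\in E_k$, and $b^*\to b$ as $h\to0$. Hence $E_{k+1}\subseteq\mathsf TE_k$, and $E_k\subseteq H_k$ by induction. For $k<n$, the state $x=0$, $x'=(0,\dots,0,1)$ lies in $E_k\setminus G$. So the second premise of $\mathrm{cIR}_k$ fails for every $k<n$.

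The main theorem says that $n$ steps always suffice.

**Theorem 3 (Complete index reduction).** *Let $F$ be any constraint and $G$ a closed constraint, with $n$ evolving variables $x$. The following are equivalent:*

1. *$G$ is a hidden constraint of $F$.*
2. *For all parameter values, every real-analytic solution of $F$ is a solution of $G$.*
3. *The real arithmetic formula $H_n\to G$ is valid.*

*If they hold, then every valid sequent $\Gamma\vdash\{x:F\}\le_x\{x:G\}$ with real arithmetic $\Gamma$ is provable in dARL$^+$, by one application of $\mathrm{cIR}_n$ and real arithmetic.*

*In particular, let $G$ be a correct reduction of $F$, with both closed. Then, for real arithmetic $\Gamma$,*
$$\Gamma\vdash\{x:F\}=_x\{x:G\}$$
*is valid if and only if $\Gamma\vdash F\leftrightarrow G$ is valid. In that case it has a dARL$^+$ proof of polynomial size, counting valid real arithmetic as axioms.*

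*Proof.* See Appendix A.3.

The same iteration also gives a reduction to which no further closed hidden constraint adds anything.

**Corollary 2 (Strongest hidden constraint).** *Let $F$ be any constraint with $n$ evolving variables. Put $F_0\equiv F$ and $F_{k+1}\equiv F\land\mathsf TF_k$. For all parameter values, the closure of $F_n$ equals the closure of $\operatorname{Cons}(F)$. So the strongest closed hidden constraint of $F$ is defined by a quantified formula computable in polynomial time.*

*Proof.* See Appendix A.3.

*Remark 1.* Closedness of $G$ cannot be dropped from Theorem 3. The constraint $F\equiv x'=1\land y'=0\land y\ge x^2$ has the hidden constraint $G\equiv y>0$. For $h\ne0$, the states $(x,y,x',y')=(h,h^2,1,0)$ lie in every $H_k$. Hence so does $(0,0,1,0)$, which violates $G$.

The number of quantifier alternations in $H_n$ grows with $n$, so general quantifier elimination gives only a doubly exponential time bound for the premise $H_n\vdash G$. A better bound holds.

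**Theorem 4 (Complexity).** *The following problems are in PSPACE:*

1. *Given a quantifier-free constraint, decide whether it has a solution for some parameter values.*
2. *Given quantifier-free $F,G$ with $G$ promised to be closed, decide whether $G$ is a hidden constraint of $F$.*
3. *Given quantifier-free $F,G$, both promised to be closed, decide whether $G$ is a correct reduction of $F$.*

*The first is at least as hard as the existential theory of the reals, and the others are at least as hard as its complement.*

*Proof.* See Appendix A.4.

## 5 Related work

*Deductive Verification of Differential Equations.* The closest work is [9], whose logic and base calculus are used throughout. Its predecessor [8] reduces DAEs under a real-analytic semantics. For explicit polynomial differential equations, semialgebraic invariance is completely axiomatized by Platzer and Tan [15] and by Panja and Platzer [13]. Theorem 3 concerns a different property: it allows implicit dynamics, but asks that $G$ hold along all solutions.

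*Geometric Index Reduction.* Intersecting a constraint with the tangent bundle of its projection until the dimension stabilizes is the classical geometric reduction; see Rabier and Rheinboldt [16]. That method assumes constant ranks. The operator $\mathsf T$ adapts it by means of a two-sided, velocity-local form of the contingent cone of viability theory [1]. Real degenerate systems are treated numerically in [23], and real singularities symbolically in [19]. The countermodel for Theorem 1 borrows the idea of relaxed controls [21].

*Differential Algebra.* The decision problem for real-analytic solvability goes back to Singer [20], so the contribution of Theorem 4 is its space bound. For differential fields without an order, Grigoriev's elimination algorithm is triply exponential [6]. Ovchinnikov, Pogudin and Vo [12] also descend on dimension. Their bound on the number of differentiations is doubly exponential, with degrees that may be squared at each step. We avoid this growth by comparing Chardin's upper bound for Hilbert functions [4] with a lower bound in the manner of Chardin and Philippon [5], obtained from the Bézoutian duality of Scheja and Storch [18].

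## 6 Conclusion

With one tangent axiom, dARL certifies every correct reduction between closed semialgebraic constraints, from initial states where the constraints agree. Without an extension it does not. The results do not cover non-closed targets, reductions that add evolving variables, or refinements that hold only because the initial condition excludes some solutions. The exact complexity of correctness is also left open. The existential theory of the reals lies in the counting hierarchy [11], and it would be interesting to know whether the problems of Theorem 4 do too.

## References

1. Aubin, J.-P.: Viability Theory. Birkhäuser (1991)
2. Berkowitz, S.J.: On computing the determinant in small parallel time using a small number of processors. Inf. Process. Lett. 18 (1984)
3. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
4. Chardin, M.: Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique. Bull. Soc. Math. France 117 (1989)
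5. Chardin, M., Philippon, P.: Régularité et interpolation. J. Algebraic Geom. 8 (1999)
6. Grigoriev, D.: Complexity of quantifier elimination in the theory of ordinary differential equations. EUROCAL '87, LNCS 378 (1989)
7. Heintz, J.: Definability and fast quantifier elimination in algebraically closed fields. Theor. Comput. Sci. 24 (1983)
8. Hellwig, J., Platzer, A.: A real-analytic approach to differential-algebraic dynamic logic. CADE (2025), arXiv:2505.19323
9. Hellwig, J., Qian, L., Platzer, A.: A deductive refinement calculus for differential-algebraic programs. arXiv:2605.10188 (2026)
10. Kollár, J.: Sharp effective Nullstellensatz. J. Amer. Math. Soc. 1 (1988)
11. Meiburg, A.: $\exists\mathbb R\subseteq\mathsf{CH}$. arXiv:2610.10514 (2026)
12. Ovchinnikov, A., Pogudin, G., Vo, T.N.: Bounds for elimination of unknowns in systems of differential-algebraic equations. arXiv:1610.04022
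13. Panja, P., Platzer, A.: Complete semialgebraic invariance axiomatization: topological properties. arXiv:2612.13161 (2026)
14. Platzer, A.: Differential-algebraic dynamic logic for differential-algebraic programs. J. Log. Comput. 20 (2010)
15. Platzer, A., Tan, Y.K.: Differential equation invariance axiomatization. J. ACM 67 (2020)
16. Rabier, P.J., Rheinboldt, W.C.: A geometric treatment of implicit differential-algebraic equations. J. Differential Equations 109 (1994)
17. Renegar, J.: On the computational complexity and geometry of the first-order theory of the reals, Part I. J. Symb. Comput. 13 (1992)
18. Scheja, G., Storch, U.: Über Spurfunktionen bei vollständigen Durchschnitten. J. Reine Angew. Math. 278/279 (1975)
19. Seiler, W.M., Seiß, M., Sturm, T.: A logic based approach to finding real singularities of implicit ordinary differential equations. arXiv:2003.00740
20. Singer, M.F.: The model theory of ordered differential fields. J. Symb. Log. 43 (1978)
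21. Warga, J.: Optimal Control of Differential and Functional Equations. Academic Press (1972)
22. Wiebe, H.: Über homologische Invarianten lokaler Ringe. Math. Ann. 179 (1969)
23. Yang, W., Wu, W., Reid, G.: Index reduction for degenerated differential-algebraic equations by embedding. arXiv:2210.16707

## A Deferred Proofs

### A.1 Incompleteness.

*Proof of Theorem 1.* The sequent is valid by Example 1 and because the initial state satisfies $x'y'=0$. We give another interpretation of the logic in which the calculus is sound and the sequent is false.

Let $U=\mathbb R^2$ and let $U_0\subset U$ be the union of the two axes. For $u\in U$ and a function $\varphi$ on $U$, put
$$\operatorname{av}_u\varphi=\tfrac13\bigl(\varphi(u)+\varphi(-u_1,0)+\varphi(0,-u_2)\bigr).$$
A *word* is a finite sequence of pairs in $U\times(0,\infty)$. Write $w(u,t)$ for the word $w$ extended by $(u,t)$, and set $w(u,0)=w$.

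A *tree trace* for $n$ evolving variables consists of points $X(w)\in\mathbb R^n$, velocities $V(w,u)\in\mathbb R^n$ and $C^1$ *branches* $\gamma_{w,a}:[0,1]\to\mathbb R^n$. These are given for all words $w$, all $u\in U$ and all $a\in U_0$, and satisfy:

1. The map $(t,v)\mapsto V(w(u,t),v)$ is continuous on $[0,\infty)\times U$.
2. The *edge* $t\mapsto X(w(u,t))$ is $C^1$ on $[0,\infty)$, with derivative $\operatorname{av}_uV(w(u,t),\cdot)$.
3. $\gamma_{w,a}(0)=X(w)$ and $\dot\gamma_{w,a}(0)=V(w,a)$.

Its states are all $(X(w),V(w,u))$ and all states on branches, with the other variables constant. It starts in $(X(\emptyset),V(\emptyset,0))$.

A *run* of $F$ is an ordinary trace or a tree trace with all its states in $F$. Interpret $\{x:F\}$ as the relation that links the start of each run to every state of that run. Interpret compound programs and boxes relationally, as in dL. Let $\alpha\le_x\beta$ hold if every state reachable by $\alpha$ agrees on $x\cup x'$ with a state reachable by $\beta$.

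A DAP still changes only $x,x'$, and it depends only on these and the free variables of its constraint. So the first-order and modal rules, the discrete axioms, $[\le]$ and $\le^t$ are sound. Terms and arithmetic are unchanged. We check the remaining axioms.

**DW, DC.** These are immediate, since every state of a run is reachable.

**DM.** If $\{x:F\}\le_x\{x:G\}$ holds, every state reachable by $F$ is reachable by $G$ and so satisfies $G$. Hence each run of $F\land R$ from the current state is a run of $G\land R$.

**DR.** Freezing $z,z'$ at their initial values turns a run of $R\land F$ into a run of $\{x:F\}$.

**DP.** Take a run of $\{x,y:F\}$ and freeze $y,y'$. The result is a run of $\{x:\exists y'\exists yF\}$. It is a run of $F$ by the first hypothesis, and its states satisfy $G$ by the third. So the original run satisfies $\exists y'\exists yG$, and it satisfies $G$ by the second hypothesis.

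For the last four axioms, ordinary traces are handled as in the soundness proof of [9], so we consider tree traces.

**DI.** The term $(e)'$ is linear in $x'$. The derivative of $e$ along an edge is therefore an average of three values of $(e)'$ at states of the run. So $e$ is nonincreasing along every edge and every branch, and never exceeds its initial value.

**DHC.** Suppose $e=0$ on the run. Differentiating along branches gives $(e)'=0$ on them, and in particular at $(X(w),V(w,a))$ for $a\in U_0$. Differentiating along the edge from $w$ with label $u$ at $t=0$ gives $\operatorname{av}_u(e)'(X(w),V(w,\cdot))=0$. Two of the three summands vanish, so $(e)'=0$ at $(X(w),V(w,u))$.

**DG.** If the initial state violates $F$, there are no runs. Otherwise put $z'=A^{-1}(Bz+c)$ at every state, including the initial one. Define $z$ at words by induction on their length. Along an edge with label $u$, solve
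$$\dot z=\operatorname{av}_u\bigl(A^{-1}(Bz+c)\bigr),$$
with $A,B,c$ evaluated at $(X(w(u,t)),V(w(u,t),\cdot))$. Along branches, solve $\dot z=A^{-1}(Bz+c)$. These linear equations have continuous coefficients and hence global solutions. The extension satisfies conditions 1–3.

**AG.** Again assume that the initial state satisfies $F$. For each $w$, the continuous map $V(w,\cdot)$ takes its values among the nonsingular, hence isolated, zeros of $e(X(w),\cdot)$. As $U$ is connected, this map is constant. So every edge and branch is an ordinary $C^1$ solution of $e=0$ along which $J_{x'}e$ is nonsingular. By the implicit function theorem it is $C^2$, with second derivative $\psi=-(J_{x'}e)^{-1}(J_xe)x'$. Setting $z=g$ and $z'=(J_xg)x'+(J_{x'}g)\psi$ at every state gives the required tree trace.

In DG and AG, the chosen initial values depend only on the initial state, and they are the same as for ordinary traces.

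Finally, let $n=2$, $X(w)=0$, $V(w,u)=u$ and $\gamma_{w,a}(t)=ta$. Since $\operatorname{av}_uV(w,\cdot)=0$, this is a run of $xy=0$ from the zero state. It contains the state $x=y=0$, $x'=y'=1$, which the program on the right of the sequent cannot reach. ∎

### A.2 Soundness and Derived Rule.

**Lemma 1.** *For $S,S'\subseteq\mathbb R^{2n}$ and open $O\subseteq\mathbb R^{2n}$:*

(a) *$S\subseteq S'$ implies $\mathsf TS\subseteq\mathsf TS'$;*

(b) *$O\cap\mathsf TS\subseteq\mathsf T(O\cap S)$;*

(c) *$\operatorname{Cons}(S)\subseteq\mathsf TS$.*

*Proof.* Part (a) is clear. Part (b) holds because the witnesses $(a_j,b_j)$ converge to $(a,b)$. For (c), let $\gamma$ be a solution on $[0,T]$ and let $t\in[0,T]$. Choose nonzero $h_j\to0$ with $t+h_j\in[0,T]$. Since $\gamma$ is $C^1$, the states at times $t+h_j$ are witnesses for the state at time $t$. ∎

*Proof of Theorem 2.* A trace of duration zero ends in its initial state, where $P$ holds. Any other trace ends in $\mathsf TF$ by Lemma 1(c). ∎

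*Proof of Corollary 1.* Cut in $P\equiv F\to G$ using the first premise. Let $i<k$. The formula $H_i\to H_i\land F$ is a tautology, so dW and DC give
$$\{x:H_i\}\le_x\{x:H_i\land F\}.$$
From $P$, axioms DT and DC give $\{x:H_i\}\le_x\{x:P\lor\mathsf TH_i\}$. Then DM gives
$$\{x:H_i\land F\}\le_x\{x:H_{i+1}\}.$$
From the second premise, dW and DC give $\{x:H_k\}\le_x\{x:G\}$. Transitivity joins these refinements.

There are $O(k+1)$ steps. The formula $H_{i+1}$ has $O(n+|F|+|G|)$ more symbols than $H_i$, which gives the time bound. ∎

### A.3 Index Reduction.

We use three standard facts [3]. A semialgebraic surjection has a semialgebraic section. The domain of a semialgebraic map splits into finitely many semialgebraic analytic manifolds on each of which the map is analytic. Every nonempty semialgebraic set $C$ satisfies $\dim(\overline C\setminus C)<\dim C$.

For $S\subseteq\mathbb R^{2n}$, put $S_0=S$ and $S_{k+1}=S\cap\mathsf TS_k$. By Lemma 1(a), these sets decrease. They all contain $\operatorname{Cons}(S)$: if $S_k$ does, then every solution of $S$ solves $S_k$, and Lemma 1(c) applies.

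**Lemma 2.** *Let $S\subseteq\mathbb R^{2n}$ be the projection of a semialgebraic set $Z\subseteq\mathbb R^{2n+r}$, where $r\ge0$. If $S_n\ne\emptyset$, then $Z$ contains an analytic curve of the form $(\gamma,\dot\gamma,w)$, defined on an open interval.*

*Proof.* Put $S_{-1}=\mathbb R^{2n}$, so that $S_0=S\cap\mathsf TS_{-1}$. Let $\pi(a,b)=a$ and $d_k=\dim\pi S_k$. Then
$$n=d_{-1}\ge d_0\ge\dots\ge d_n\ge0,$$
so $d_k=d_{k+1}=:d$ for some $k$ with $-1\le k<n$.

Choose a semialgebraic map $a\mapsto(\sigma(a),w(a))$ on $\pi S_{k+1}$ with $(a,\sigma(a))\in S_{k+1}$ and $(a,\sigma(a),w(a))\in Z$. It is analytic on some $d$-dimensional semialgebraic analytic manifold $M_0\subseteq\pi S_{k+1}$.

Let $C=\pi S_k\setminus M_0$ and $M=M_0\setminus\overline C$. The set $M_0\cap\overline C$ lies in $\overline C\setminus C$, so it is empty or has dimension below $d$. Hence $M$ is a nonempty open subset of $M_0$, and $\pi S_k$ coincides with $M$ near each point of $M$.

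Let $a\in M$. Since $(a,\sigma(a))\in\mathsf TS_k$, the vector $\sigma(a)$ is a limit of quotients $(a_j-a)/h_j$ with $a_j\in M$ and $a_j\to a$. So $\sigma$ is an analytic vector field tangent to $M$. For an integral curve $\gamma$ of $\sigma$, the curve $(\gamma,\dot\gamma,w\circ\gamma)$ lies in $Z$. ∎

*Proof of Theorem 3.* Fix the parameter values. The implication $1\Rightarrow2$ is trivial.

For $2\Rightarrow3$, let $S=F\setminus G$. We claim that $H_k\setminus G\subseteq S_k$ for all $k$. This holds for $k=0$. Since the complement of $G$ is open, Lemma 1(a,b) gives the induction step
$$H_{k+1}\setminus G=S\cap\mathsf TH_k\subseteq S\cap\mathsf T(H_k\setminus G)\subseteq S_{k+1}.$$
If $H_n\not\subseteq G$, then Lemma 2 with $Z=S$ gives an analytic solution of $F$ outside $G$. This contradicts 2.

For $3\Rightarrow1$, Lemma 1(c) gives $\operatorname{Cons}(F)\subseteq H_k$ by induction on $k$. Hence $\operatorname{Cons}(F)\subseteq H_n\subseteq G$.

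Now assume 1–3. If $\Gamma\vdash\{x:F\}\le_x\{x:G\}$ is valid, then traces of duration zero show that $\Gamma\vdash F\to G$ is valid. Whenever the latter is valid, both premises of $\mathrm{cIR}_n$ are valid real arithmetic, so the refinement is provable and valid. The last assertion follows by applying this in both directions, with the size bound from Corollary 1. ∎

*Proof of Corollary 2.* We have $\operatorname{Cons}(F)\subseteq F_n$. Let $O$ be an open ball that meets $F_n$. By Lemma 1(a,b), $O\cap F_n\subseteq(O\cap F)_n$. By Lemma 2, $O\cap F$ has a solution, so $O$ meets $\operatorname{Cons}(F)$. The formula $F_n$ has polynomial size, and its closure is defined with one occurrence of $F_n$. ∎

### A.4 Complexity.

Write $V(L)\subseteq\mathbb C^N$ for the zero set of a set $L$ of polynomials. Write $I(Y)_{\le m}$ for the space of polynomials of degree at most $m$ that vanish on $Y$. The degree of a variety is the sum of the degrees of its irreducible components. We use the following published results, where $L$ has degree at most $D$ and $D\ge3$.

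- **Heintz [7].** We have $\deg V(L)\le D^N$. Taking the closure of a linear projection does not increase degree. A variety $Y$ is the zero set of $I(Y)_{\le\deg Y}$.
- **Kollár [10].** If $h$ vanishes on $V(L)$, then $h^s=\sum_{f\in L}a_ff$ with $s\le D^N$ and $\deg a_f\le(1+\deg h)D^N$.
- **Chardin [4].** If $Y$ has pure dimension $d$, then $I(Y)_{\le m}$ has codimension at most $\deg Y\binom{m+d}{d}$ among the polynomials of degree at most $m$.
- **Wiebe [22].** Let $t_1,\dots,t_c$ generate the maximal ideal of a regular local ring of dimension $c$. If the elements $P_i=\sum_ja_{ij}t_j$, $1\le i\le c$, generate an ideal primary to it, then $\det(a_{ij})\notin(P_1,\dots,P_c)$.
- **Berkowitz [2].** Determinants of integer matrices are computable in polylogarithmic parallel time, and hence in polylogarithmic space.
- **Renegar [17].** Real solvability of $s$ polynomial sign conditions in $N$ variables, of degree at most $\delta$ with $\beta$-bit integer coefficients, is decidable in parallel time, and hence space, polynomial in $N\log(s\delta)$ and $\log\beta$.

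The next lemma controls the growth of degrees.

**Lemma 3.** *Let $L$ have degree at most $D$. Let $Y$ be a nonempty union of $d$-dimensional irreducible components of $V(L)$, with $c=N-d\ge1$. Put $m=3N^2D$. Let $Y^*$ be the union of those components of $Y$ on which the Jacobian of a basis of $I(Y)_{\le m}$ has rank below $c$ everywhere. Then $\deg Y^*\le\frac12\deg Y$.*

*Proof.* Choose generic linear coordinates $(y,\zeta)\in\mathbb C^d\times\mathbb C^c$ and put $K=\mathbb C(y)$. Each component $W$ of $Y$ gives a maximal ideal of $K[\zeta]$. Its local ring $\mathcal O_W$ is regular of dimension $c$, and its residue field has degree $\deg W$ over $K$.

Since $W$ is a component of $V(L)$, the ideal $L\mathcal O_W$ is primary to the maximal ideal. By prime avoidance, the same holds, for all $W$ at once, for $c$ generic $\mathbb C$-linear combinations $P_1,\dots,P_c$ of $L$. Put
$$B=\prod_W\mathcal O_W/(P_1,\dots,P_c),\qquad\rho=c(D-1).$$

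We claim that the monomials in $\zeta$ of degree at most $\rho$ span $B$ over $K$. To prove this, extend scalars to the algebraic closure of $K$. Then $B$ becomes the product of the local algebras of $(P_1,\dots,P_c)$ at finitely many isolated zeros. Write
$$P_i(\zeta)-P_i(\xi)=\sum_ja_{ij}(\zeta,\xi)(\zeta_j-\xi_j),\qquad\deg a_{ij}\le D-1,$$
and let $\delta\in B\otimes B$ be the class of $\det(a_{ij})$. Cramer's rule gives $(\zeta_j-\xi_j)\delta=0$. So the map
$$\Theta:B^*\to B,\qquad\lambda\mapsto(\lambda\otimes\mathrm{id})\delta,$$
defined on the dual space of $B$, is $B$-linear.

A nonzero kernel would contain a simple submodule, and therefore the evaluation at one of the zeros $\zeta_0$. But $\Theta$ maps this evaluation to $\det(a_{ij}(\zeta_0,\xi))$, which is nonzero by Wiebe's theorem. So $\Theta$ is injective. A functional that kills all monomials of degree at most $\rho$ lies in its kernel and is therefore zero. This proves the claim.

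Let $L'=I(Y)_{\le m}$. It contains every $P_i$, so $Q=\prod_W\mathcal O_W/L'\mathcal O_W$ is a quotient of $B$. For $W\subseteq Y^*$, the Jacobian criterion shows that $L'$ does not generate the maximal ideal of $\mathcal O_W$. The corresponding factor of $Q$ then has length at least two. Hence
$$q:=\dim_KQ\ge\deg Y+\deg Y^*.$$

Choose a $K$-basis of $Q$ consisting of monomials in $\zeta$ of degree at most $\rho$. Their products with the monomials in $y$ of degree at most $m-\rho$ are $\mathbb C$-linearly independent in $Q$, and hence modulo $L'$. Chardin's bound gives
$$q\binom{m-\rho+d}{d}\le\deg Y\binom{m+d}{d}.$$
The ratio of the first binomial coefficient to the second is
$$\prod_{i=1}^d\Bigl(1-\frac{\rho}{m+i}\Bigr)\ge1-\frac{d\rho}{m}\ge\frac23.$$
Thus $q\le\frac32\deg Y$, and the lemma follows. ∎

*Proof of Theorem 4.* A system $\varphi(x)$ of polynomial equations is satisfiable over $\mathbb R$ exactly when $\varphi(x)\land x'=0$ has a solution. With $G\equiv1=0$, this gives all the hardness claims.

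A solution that has a state outside a closed set stays outside it for a positive time. So a closed $G$ is a hidden constraint of $F$ exactly when $F\land\neg G$ has no solution for any parameter values. It therefore suffices to treat the first problem. Let $\ell$ be the input length.

**Reduction to equations.** Replace each parameter by a fresh evolving variable with derivative zero. Write the constraint with $\land$, $\lor$ and atoms $p\ge0$, $p>0$. Introduce a variable and a defining equation for every subterm. Introduce a variable $s$ for every subformula, with the equation

- $s=p-u^2$ for $p\ge0$, and $s=pu^2-1$ for $p>0$, where $u$ is fresh;
- $s=s_1^2+s_2^2$ for a conjunction, and $s=s_1s_2$ for a disjunction.

Add $s=0$ for the whole formula. This gives a set $L_0$ of integer polynomials of degree at most 3 in $N=\ell^{O(1)}$ variables $z=(x,\eta)$, where $\eta$ consists of $x'$ and the new variables. Its real zero set $Z$ projects onto the constraint.

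Call an analytic curve in $Z$, defined on an open interval, *admissible* if it satisfies $\dot x=x'$. By Lemma 2 and the inclusion $\operatorname{Cons}(S)\subseteq S_n$, the constraint has a solution if and only if an admissible curve exists.

**The algorithm.** Put
$$D_N=3,\qquad m_d=3N^2D_d,\qquad D_{d-1}=Nm_d,\qquad\Delta=D_{-1}^N=2^{O(N^2\log N)}.$$
The algorithm is nondeterministic. Its state is a finite set $L$ of integer polynomials and an integer polynomial $g$, initially $L_0$ and $1$. Let
$$\Sigma=V(L)\setminus V(g),\qquad d=\dim\Sigma<N,\qquad c=N-d.$$
Let $Y$ be the union of the $d$-dimensional components of $\overline\Sigma$. These are components of $V(L)$, and $Y$ is defined over $\mathbb Q$. Let $\mathcal B_m$ be a basis of $I(Y)_{\le m}$ with integer coefficients.

The algorithm rejects if $\Sigma=\emptyset$. Otherwise it makes one of three moves and repeats.

- *Leave.* Pick $h\in\mathcal B_\Delta$ and replace $g$ by $gh$.
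- *Singular.* Add to $L$ all $c\times c$ minors of the Jacobian of $\mathcal B_{m_d}$.
- *Regular.* Pick $f=(f_1,\dots,f_c)$ from $\mathcal B_{m_d}$ and a $c\times c$ minor $\mu$ of $J_zf$. Put $A=J_\eta f$ and $b=(J_xf)x'$. Pick $r\ge0$ and an $r\times r$ minor $\kappa$ of $A$, with $\kappa=1$ if $r=0$. Add $f$ and all $(r+1)\times(r+1)$ minors of $(A\mid b)$ to $L$. Replace $g$ by $g\mu\kappa$.

If a Regular move leaves the dimension unchanged, the algorithm tests whether the updated set $Y\setminus V(g)$ has a real point. It accepts if so, and makes a Leave move if not.

**Termination.** The set $\Sigma$ only shrinks. Polynomials added in dimension $d$ have degree at most $D_{d-1}$. So $L$ has degree at most $D_d$ when dimension $d$ is first reached. While the dimension stays $d$, the variety $Y$ is a union of components of that earlier zero set.

By Lemma 3, each Singular move therefore either lowers $d$ or at least halves $\deg Y$, which is at most $\Delta$. A Leave move lowers $d$. So each dimension sees at most $1+\log_2\Delta$ Singular moves, one Regular move and one Leave move. Every computation thus has polynomially many moves, and $\deg g\le3N\Delta$ throughout.

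**Acceptance yields a curve.** At acceptance, the set $Y\setminus V(g)$ has pure dimension $d$ and lies in the $d$-dimensional complex manifold $\{f=0,\ \mu\ne0\}$. It is therefore open in that manifold. Its real points form a nonempty real-analytic manifold $M\subseteq Z$ with tangent spaces $\ker J_zf$.

On $M$, both $A$ and $(A\mid b)$ have rank $r$, and $\kappa\ne0$. Cramer's rule gives an analytic map $\theta$ on $M$ with $A\theta+b=0$. So $(x',\theta)$ is an analytic vector field tangent to $M$, and its integral curves are admissible.

**A curve yields acceptance.** Fix an admissible curve. Since it is analytic, the rational polynomials that vanish on it form a prime ideal $\mathfrak p$. We choose moves that preserve $L\subseteq\mathfrak p$ and $g\notin\mathfrak p$, so that $\Sigma$ is never empty.

If the curve is not contained in $Y$, then some $h\in\mathcal B_\Delta$ lies outside $\mathfrak p$ by Heintz's result. We make a Leave move with this $h$.

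Otherwise $\mathcal B_{m_d}\subseteq\mathfrak p$. If all $c\times c$ minors of its Jacobian lie in $\mathfrak p$, we make a Singular move. If not, we make a Regular move with $\mu\notin\mathfrak p$, with $r$ the largest rank of $A$ on the curve, and with $\kappa\notin\mathfrak p$. Differentiating $f=0$ along the curve gives $b+A\dot\eta=0$, so the added minors lie in $\mathfrak p$. If the test for a real point is then made and fails, the curve is not contained in the updated $Y$. The required Leave move is then available as above.

This computation is finite and cannot reject, so it accepts.

**Computing a move.** Call a quantity *small* if it is at most $2^{\ell^{O(1)}}$. Consider matrices of small size whose entries are integer polynomials in at most $N+1$ variables, with small degrees and coefficient lengths. Their determinants are computable in polynomial space, by Kronecker substitution and Berkowitz's algorithm. The rank of such a matrix $M$ can be read from the characteristic polynomial of $M^\top M$, because the coefficient field is formally real. Ranks of initial submatrices locate a maximal nonsingular submatrix, and Cramer's rule then gives a kernel basis with polynomial entries. We reduce the computation of $d$ and $\mathcal B_m$, for $m\le\Delta$, to such linear algebra.

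For a set $J$ of coordinates, consider the linear system
$$q\,g^\Delta=\sum_{f\in L}a_ff,\qquad q\in\mathbb Q[z_J],\quad\deg q\le\Delta^2,\quad\deg a_f\le9N\Delta^2.\tag{$*$}$$
Any solution $q$ vanishes on $\Sigma$. Conversely, suppose the projection of $\Sigma$ to $z_J$ is not dense. By Heintz's results, some nonzero $p\in\mathbb Q[z_J]$ of degree at most $\Delta$ vanishes on $\Sigma$. Kollár's bound for $pg$ shows that $q=p^\Delta$ solves $(*)$. So $(*)$ decides whether this projection is dense. Running over all $J$ determines whether $\Sigma$ is empty, and otherwise gives $d$.

Now fix $J$ of size $d$ with dense projection. Put $y=z_J$ and $K=\mathbb Q(y)$. For each $j\notin J$, the system $(*)$ for $J\cup\{j\}$ gives a nonzero $q_j\in\mathbb Q[y,z_j]$ that vanishes on $\Sigma$. By density, it involves $z_j$. Its squarefree part $p_j\in K[z_j]$ is the nonzero polynomial of least degree for which $q_j$ divides $p_j\,\partial q_j/\partial z_j$. So $p_j$ is also found by linear algebra. The algebra
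$$E=K[z_j:j\notin J]/(p_j:j\notin J)$$
is a product of fields and has a monomial basis of small size. Normal forms in $E$ come from triangular linear systems.

The maximal ideals of $E$ that contain $L$ but not $g$ correspond exactly to the $\mathbb Q$-irreducible components of $Y$ on which $y$ is algebraically independent. Hence a rational polynomial $h$ vanishes on these components if and only if $gh\in LE$.

The $K$-space $LE$ is spanned by the products of elements of $L$ with basis monomials. Compute a basis of its annihilator with entries in $\mathbb Z[y]$, and apply it to the normal form of $gh$. Clearing denominators and comparing coefficients in $y$ gives rational linear conditions on the coefficients of $h$. Taken over all such $J$, these conditions define $I(Y)_{\le m}$, and a kernel computation gives $\mathcal B_m$.

**Space.** All matrix sizes and degrees above have one small bound that is independent of the move. A move consists of a bounded number of layers of determinant computations. A determinant of order $k$, whose entries have at most $t$ terms and $\beta$-bit coefficients, has coefficients of $O(k(\beta+\log(kt)))$ bits. So each move multiplies the coefficient length by at most a fixed small factor. After polynomially many moves, this length is still small.

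Each move is specified by polynomially many bits, so all sequences of choices can be enumerated in polynomial space. The states $(L,g)$ are not stored. Each of their bits is recomputed on demand from the preceding state, which takes polynomial space on each of polynomially many levels. The test for a real point uses the equations $\mathcal B_\Delta=0$ and the condition $g\ne0$. It takes polynomial space by Renegar's theorem. ∎
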